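\documentclass[envcountsect,envcountsame,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\rc}[3]{[\,#1 \vdash #2 \mid #3\,]}
\newcommand{\truer}{\mathbf{true}_r}
\newcommand{\cat}{\mathbin{{}^\frown}}
\newcommand{\sq}[1]{\langle #1\rangle}
\newcommand{\semi}{\mathbin{;}}
\newcommand{\while}[2]{\mathbf{while}~#1~\mathbf{do}~#2}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\End}{\mathit{End}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Spec}{\mathit{Spec}}
\newcommand{\Prog}{\mathit{Prog}}
\newcommand{\back}{\rightsquigarrow}

\begin{document}
\title{Computing Reactive Invariants for List Programs:\\
A Decidability Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing Reactive Invariants for List Programs}
\institute{}
\maketitle

\begin{abstract}
The invariant rule of Foster, Ye, Cavalcanti and Woodcock proves that a
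reactive loop refines a contract once a user has supplied an invariant. We show
how to compute such invariants for an infinite-state class that includes their
buffer. Our programs have finite control, registers and unbounded lists of
natural numbers. They communicate in every iteration and compute with
Presburger functions, and their guards inspect list lengths but not data. Our
specifications have a true precondition and universally quantified Presburger
constraints on traces and refusals. We identify a condition, tameness, on the
permitted data flow, the emptiness tests, and the number of outputs that a
specification compares. Under this condition the rule is complete for finitely
presented, computable invariants, and refinement is decidable. It is
Ackermann-complete when the data flow is part of the input. Whenever the
condition fails, the valid refinements are not recursively enumerable.
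\end{abstract}

\section{Introduction}

A reactive program may store an unbounded amount of data between receiving it
and passing it on. Its correctness then concerns events that lie arbitrarily
far apart in a trace. Even the statement that a buffer preserves order involves
an infinite data domain, an infinite state space and a non-regular set of
traces.

Reactive contracts~\cite{contracts} express such properties in the Unifying
Theories of Programming~\cite{utp}. Foster, Ye, Cavalcanti and
Woodcock~\cite{source} use Kleene algebra to calculate the contract of a
productive loop, and derive a rule for proving refinements by \emph{reactive
invariants}. They later extended their calculus to parallel
composition~\cite{journal}. The rule gives a sufficient condition for
refinement and leaves the invariant to the user. It does not say whether an
invariant with checkable premises exists, or how to find one.

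In this paper we answer both questions for \emph{list programs}. These are
loops with finite control that communicate in every iteration and keep natural
numbers in registers, queues and stacks. They may copy, discard and combine
data using Presburger functions, but their guards see only the control location
and list lengths. The specifications have a true precondition. They quantify
universally over trace positions, and constrain values, event counts and a
per-channel summary of refusals in Presburger arithmetic. Their \emph{arity}
is the number of output positions considered at once.

Our main result, Theorem~\ref{thm:main}, classifies every arity $k$ and every
\emph{architecture}, that is, every choice of permitted data transfers,
outputs and emptiness tests. If the architecture satisfies a graph condition
that we call $k$-tameness, then each valid refinement follows from the rule
of~\cite{source} with a computable invariant, and refinement is decidable.
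This covers all acyclic networks of unbounded queues without emptiness tests,
under arbitrary finite control, and some architectures in which data circulates
through stacks. If the condition fails, then the valid refinements are not
recursively enumerable, so no effective choice of invariants can make the rule
complete.

We recall the results that we use in \S\ref{sec:prelim}, and define programs,
specifications and tameness in \S\ref{sec:programs}. In \S\ref{sec:back} we
derive reactive invariants from a backward calculation. \S\ref{sec:tame} shows
that this succeeds for tame architectures, and \S\ref{sec:lower} proves the
lower bounds. \S\ref{sec:verify} assembles the main theorem and revisits the
buffer. \S\ref{sec:concl} discusses related work. The proofs have not been
mechanised.

\section{Preliminaries}\label{sec:prelim}

\textbf{Reactive Contracts.} A contract $\rc{P_1}{P_2}{P_3}$ has a
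precondition, a pericondition for quiescent observations, and a postcondition
for terminated ones. All three may mention the initial state $st$ and the trace
$tt$. The pericondition may also mention the refusal set $ref'$, and the
postcondition the final state $st'$. On relations, $P\sqsubseteq Q$ means that
$Q$ implies $P$. Between contracts with precondition $\truer$, refinement is
refinement of both remaining components. We write $[b]$ for the test of a state
condition $b$. A contract is \emph{productive} if its postcondition forces a
non-empty trace. We need the loop theorems of~\cite{source} in the following
case.

\begin{theorem}[Foster et al.~\cite{source}]\label{thm:source}
Let $B=\rc{\truer}{B_2}{B_3}$ be productive, and put $R=[b]\semi B_3$. Then
\[
\while{b}{B}=\rc{\truer}{R^\star\semi[b]\semi B_2}{R^\star\semi[\neg b]}.
\]
Moreover, $\rc{\truer}{I_2}{I_3}\sqsubseteq\while{b}{B}$ provided that
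\[
I_2\sqsubseteq[b]\semi B_2,\qquad I_3\sqsubseteq[\neg b],\qquad
I_2\sqsubseteq R\semi I_2,\qquad I_3\sqsubseteq R\semi I_3 .
\]
\end{theorem}

An assignment placed before a contract acts by substitution on its three
components~\cite{source}.

\medskip\noindent\textbf{Arithmetic.} A set, relation or function is
\emph{Presburger} if it is first-order definable in $(\nat,+)$. This theory is
decidable in elementary time. The Presburger sets are the finite unions of
\emph{linear} sets $u+\nat p_1+\dots+\nat p_n$~\cite{gs}, and such a
representation can be computed in elementary time. Elements of finite sets are
coded as numbers. We also use two $\Sigma^0_1$-complete problems: halting of
two-counter machines~\cite{minsky}, and solvability of polynomial equations in
positive integers~\cite{mat}.

\medskip\noindent\textbf{Vector Addition Systems.} A vector addition system
with states (VASS) is a finite graph acting on counters that range over $\nat$.
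Each edge adds an integer vector, and is enabled if the result is non-negative.
A \emph{nested VASS} may also have edges that test, for some $j$, whether the
first $j$ counters are all zero. A set of configurations is \emph{inductive}
if it is closed under all edges.

\begin{theorem}\label{thm:vass}
\begin{enumerate}
\item If $\gamma'$ is unreachable from $\gamma$ in a nested VASS, then some
inductive Presburger set contains $\gamma$ but not
$\gamma'$~\textup{\cite{bonnet,gutt}}.
\item Reachability in nested VASS belongs to the Ackermannian complexity class
$\mathbf{F}_\omega$~\textup{\cite[Corollary VI.5]{gcl}}.
\item Reachability in VASS is $\mathbf{F}_\omega$-hard~\textup{\cite{co,ler21}}.
\end{enumerate}
\end{theorem}

The first part extends a theorem of Leroux for VASS~\cite{ler09}. Decidability
for nested VASS is due to Reinhardt~\cite{rein}.

\section{List Programs and Trace Specifications}\label{sec:programs}

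This section defines the verification problem and the condition that governs
its decidability. There are finitely many channels, each an input or an output.
An event is $c.v$, where $c$ is a channel and $v\in\nat$. A state consists of a
control location $pc$ from a finite set, finitely many registers $x:\nat$, and
finitely many lists $q:\mathrm{seq}\,\nat$. Its \emph{shape} consists of $pc$
and the lengths of the lists.

\begin{definition}[List Programs]
An \emph{instruction} is $pc:=\ell$ or one of the following, where $w$ is a
register or a numeral, $f$ is a total Presburger function, and the $y_i$ are
distinct registers.
\[
\begin{array}{ll@{\qquad}ll}
\text{copy} & x:=w & \text{computation} & x:=f(y_1,\dots,y_r)\\
\text{push} & q:=\sq{w}\cat q & \text{append} & q:=q\cat\sq{w}\\
\text{pop} & x,q:=head(q),tail(q) & \text{drop} & q:=tail(q)
\end{array}
\]
A \emph{command} has the form $g\mathbin{\&}e\to U$. The guard $g$ is a
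conjunction of atoms $pc=\ell$, $\#q\ge n$ and $\#q=0$, for numerals $n$. The
communication $e$ is $c?x$, which stores the input in $x$, or $c!w$, or
$c!head(q)$. The update $U$ is a finite sequence of instructions. The guard
must ensure that $head$ and $tail$ are applied only to non-empty lists.
A \emph{list program} is
\[
st:=s_0\semi\while{pc\ne\mathit{halt}}
{\textstyle\bigsqcap_{i\in M}\ \Box_{j\in J_i}\ (g_j\mathbin{\&}e_j\to U_j)},
\]
with finite non-empty index sets for the internal and external choices. In
$s_0$ all registers are zero and all lists are empty.
\end{definition}

Write $b$ for the loop condition. By the calculation laws of~\cite{source},
the body is a productive contract $\rc{\truer}{B_2}{B_3}$. Its postcondition
performs one enabled command. Its pericondition says that the trace is empty
and that, for some $i$, no event offered by an enabled command of $J_i$ is
refused. We write $s\xrightarrow{a}s'$ if $b$ holds in $s$ and an enabled
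command leads to $s'$ with event $a$, and extend this notation to traces.

It is convenient to treat peri- and postconditions together. An \emph{ending}
$z$ is either a refusal set or a final state. For a refusal set, $\End(s,z)$
means that $b$ holds in $s$ and $B_2$ permits the refusal $z$ there. For a
final state, it means that $b$ fails in $s$ and $z=s$. By
Theorem~\ref{thm:source}, the program has precondition $\truer$, and its
observations are the pairs $(t,z)$ such that $s_0\xrightarrow{t}s$ and
$\End(s,z)$ for some $s$.

The \emph{summary} of an ending records which kind it is. For a refusal set it
also records, for each channel, whether no events, some but not all events, or
all events are refused. For a final state it records the list lengths.

\begin{lemma}\label{lem:end}
The summaries of the endings $z$ with $\End(s,z)$ depend only on the shape of
$s$, through an effectively Presburger relation.
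\end{lemma}
\begin{proof}
This is immediate for final states. For refusals, fix $i\in M$. The shape
determines the enabled commands of $J_i$. On an enabled input channel nothing
can be refused. An enabled output channel offers a finite non-empty set of
events, so the first two summary values are possible. On any other channel all
three are possible. These choices are independent. \qed
\end{proof}

Let $\pi(t)$ be the vector that counts the events of $t$ on each channel.

\begin{definition}[Specifications]
Fix finite sets of \emph{output probes} and \emph{input probes}. A \emph{view}
of $(t,z)$ is obtained by placing some of the probes on positions of $t$ of the
corresponding kind, not necessarily distinct. It is the vector that records
\begin{enumerate}
\item the summary of $z$, the counts $\pi(t)$, and which probes are placed;
\item for each placed probe, the channel and value at its position, and the
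counts of the part of $t$ after that position.
\end{enumerate}
A view is \emph{total} if all probes are placed. A \emph{clause} consists of
sets of probes and a Presburger formula $\varphi$. It holds of $(t,z)$ if all
total views satisfy $\varphi$. A \emph{specification of arity $k$} is a
contract with precondition $\truer$ whose peri- and postcondition are together
given by a finite conjunction of clauses, each with at most $k$ output probes.
\end{definition}

The number of input probes is unrestricted. A view determines the \emph{rank}
of each placed probe, which is $j$ if the probe is on the $j$-th event of its
channel.

\begin{example}\label{ex:buffer}
The buffer of~\cite{source} is the list program with body
\[
\begin{array}{l}
inp?x\to bf:=bf\cat\sq{x}\\
\Box\ \ (\#bf\ge1)\mathbin{\&}out!head(bf)\to bf:=tail(bf).
\end{array}
\]
Deadlock freedom has arity $0$: in a quiescent observation, some channel is not
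wholly refused. The \emph{order property} $outps(tt)\le inps(tt)$ says that the
values on $out$ form a prefix of those on $inp$. It has arity $1$ and two
clauses. The first is $\pi(out)\le\pi(inp)$. The second says that probes on
$out$ and $inp$ with equal ranks have equal values. \qed
\end{example}

\begin{definition}[Architectures]
An \emph{architecture} fixes the registers and lists, a set $O$ of variables
that may be used in outputs, and a set $Z$ of lists that may occur in atoms
$\#q=0$. It also fixes the permitted sources and targets of copies,
computations, pushes, appends and pops. Its \emph{flow graph} has an edge from
each source of such an instruction to its target, labelled by the kind of
instruction.
\end{definition}

Thus a pop gives an edge from a list to a register, and a computation gives one
edge for each argument. Inputs, drops, and uses of a numeral for $w$ are always
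permitted. A program over an architecture may choose its control locations,
channels and Presburger functions freely.

\begin{definition}[Tameness]\label{def:tame}
Fix an architecture and an arity $k$. A variable is \emph{live} if $k\ge1$ and
it has a path, possibly empty, to $O$. Let $C$ be the set of live lists that
lie on a cycle. Distinct lists $q,q'\in C\cup Z$ are \emph{coupled} if
\begin{enumerate}
\item one of them belongs to $Z$; or
\item $k\ge2$; or
\item some computation with a live target has two distinct arguments, one
reachable from $q$ and the other from $q'$.
\end{enumerate}
The architecture is \emph{$k$-tame} if no cycle of live variables contains an
append or computation edge, and no two lists are coupled.
\end{definition}

For $k=0$ this says only that $|Z|\le1$. An acyclic architecture with
$|Z|\le1$ is tame for every $k$. For $k=1$, in the absence of emptiness tests
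and computations, any number of stacks may exchange data cyclically by pushes
and pops, alongside queues whose append edges lie on no cycle.

\begin{example}
A program stores inputs from two channels in two queues. When both are
non-empty it may signal, pop both, and append the sum to a third queue, whose
head it offers as output. This architecture is acyclic. That the $j$-th output
is the sum of the two $j$-th inputs is a specification of arity $1$. \qed
\end{example}

\section{Backward Calculation and Reactive Invariants}\label{sec:back}

In this section we obtain reactive invariants by running a program backwards
and recording only the values on which the probed outputs depend. Fix a list
program, not necessarily tame, and one clause with formula $\varphi$.

A \emph{cell} is a register, or a pair $(q,h)$ denoting position $h$ of list
$q$, counted from zero at the head. A \emph{pebble} is a cell together with a
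value. A \emph{pattern} $\alpha$ consists of a shape and a finite sequence of
pebbles on cells that exist in that shape. Several pebbles may share a cell. We
write $s\models\alpha$ if $s$ has this shape and each pebble agrees with the
content of its cell. A \emph{configuration} is a pair $(\alpha,\omega)$ of a
pattern and a vector of the same format as a view.

For an event $a=c.v$, we obtain an \emph{$a$-extension} of $\omega$ as follows.
Choose a set $H$ of unplaced probes of the same kind as $c$. Record $c$, $v$ and
the current counts for each of them, and then increase the count of $c$ by one.
The views of $(\sq a\cat t,z)$ are exactly the $a$-extensions of the views of
$(t,z)$.

\begin{definition}[Backward Steps]\label{def:back}
We write $(\alpha',\omega')\back(\alpha,\omega)$ if the following \emph{moves}
lead from the first configuration to the second, for some command
$g\mathbin{\&}e\to U$.
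\begin{enumerate}
\item Undo the instructions of $U$ in reverse order. For each, choose a shape
that the instruction maps to the current shape, and move every pebble to the
cell from which its content came. If that content was a numeral, require the
pebble to have this value, and remove it. If it was $f(y_1,\dots,y_r)$, replace
the pebble, of value $v$, by \emph{children} $(y_1,v_1),\dots,(y_r,v_r)$ for
any values with $f(v_1,\dots,v_r)=v$.
\item Undo $e$, on channel $c$. Choose $v$ and form a $c.v$-extension, placing
a set $H$ of probes. If $e=c?x$, require all pebbles on $x$ to have value $v$,
and remove them. If $e$ is an output and $H\ne\emptyset$, put a new \emph{root}
pebble of value $v$ on the cell being output. If a numeral is output, require
instead that it equals $v$.
\item Check the atoms of $g$, and the condition $b$, against the shape.
\end{enumerate}
\end{definition}

For instance, undoing a pop from $q$ into $x$ moves pebbles from $(q,h)$ to
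$(q,h+1)$, and from $x$ to $(q,0)$. The calculation is exact in the following
sense.

\begin{lemma}\label{lem:exact}
For all $s,\alpha',\omega',\omega$, the following are equivalent:
\begin{enumerate}
\item there is a transition $s\xrightarrow{a}s'$ such that $s'\models\alpha'$
and $\omega$ is an $a$-extension of $\omega'$;
\item there is a pattern $\alpha$ such that $s\models\alpha$ and
$(\alpha',\omega')\back(\alpha,\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After an instruction, each cell holds the former content of one cell, a
numeral, or a function of former register values. The instruction and the shape
determine which. Hence an instruction takes a state $u$ to a state matching
$\beta$ exactly when $u$ matches a pattern obtained from $\beta$ by undoing it.
Induction gives the same statement for $U$.

For an input, $s[x\mapsto v]\models\beta$ exactly when the pebbles on $x$ have
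value $v$ and $s$ matches the rest of $\beta$. For an output with
$H\ne\emptyset$, the new pebble or the numeral check says precisely that $v$ is
the value output. If $H=\emptyset$, the extension does not depend on $v$.
Finally, $g$ and $b$ depend only on the shape. \qed
\end{proof}

Let $\Start$ contain the configurations with no pebbles, no placed probes, zero
counts, and a summary that is possible for their shape. Let $\Bad$ contain
those $(\alpha,\omega)$ for which $s_0\models\alpha$ and $\omega$ is total and
violates $\varphi$. By Lemma~\ref{lem:end}, $\Start$ is Presburger. So is
$\Bad$, under any bound on the number of pebbles.

\begin{definition}[Certificates]\label{def:cert}
A \emph{certificate} is a Presburger set $\theta$ of configurations, with a
bounded number of pebbles, that contains $\Start$, is closed under $\back$, and
is disjoint from $\Bad$. It defines the relation
\[
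I_\theta(s,t,z)\ \triangleq\
\text{for every view $\omega$ of $(t,z)$, }
\exists\alpha\bullet s\models\alpha\land(\alpha,\omega)\in\theta .
\]
\end{definition}

\begin{theorem}[Reactive Invariants from Certificates]\label{thm:cert}
\begin{enumerate}
\item If $\theta$ is a certificate, then the restrictions $I_2$ and $I_3$ of
$I_\theta$ to refusals and final states satisfy the four premises of
Theorem~\ref{thm:source}, and $I_\theta(s_0,t,z)$ implies the clause.
\item If $\Bad$ is reachable from $\Start$, then an observation of the program
violates the clause.
\item It is decidable whether a Presburger formula, with a given bound on the
number of pebbles, defines a certificate.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The four premises amount to
\[
\End(s,z)\Rightarrow I_\theta(s,\sq{},z),\qquad
s\xrightarrow{a}s'\land I_\theta(s',t,z)\Rightarrow I_\theta(s,\sq a\cat t,z).
\]
The first holds because the only view of $(\sq{},z)$, paired with the shape of
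$s$, belongs to $\Start$. For the second, a view $\omega$ of $(\sq a\cat t,z)$
is an $a$-extension of a view $\omega'$ of $(t,z)$. Choose $\alpha'$ with
$s'\models\alpha'$ and $(\alpha',\omega')\in\theta$. Lemma~\ref{lem:exact} and
closure give $\alpha$ with $s\models\alpha$ and $(\alpha,\omega)\in\theta$.
The last assertion holds because $\theta$ avoids $\Bad$.

(2) Let $(\alpha_0,\omega_0)\back\cdots\back(\alpha_n,\omega_n)$ lead from
$\Start$ to $\Bad$. Beginning with $s_0\models\alpha_n$, apply
Lemma~\ref{lem:exact} $n$ times to obtain $s_0\xrightarrow{t}s$ with
$s\models\alpha_0$. By Lemma~\ref{lem:end}, some $z$ with $\End(s,z)$ has the
summary recorded in $\omega_0$. Then $\omega_n$ is a total view of $(t,z)$ that
violates $\varphi$.

(3) A bound on the pebbles before a step gives a computable bound after it, and
within these bounds $\back$ is Presburger. The three requirements are therefore
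Presburger sentences. \qed
\end{proof}

\section{Tame Architectures and Nested Zero Tests}\label{sec:tame}

We now show that certificates exist for all valid clauses over tame
architectures. All but boundedly many backward moves will be operations of a
nested VASS. The first lemma absorbs the remaining ones. It is a routine
extension of Theorem~\ref{thm:vass}; compare the extended VASS of~\cite{gcl}.

\begin{lemma}\label{lem:jump}
Extend a nested VASS by \emph{jumps}, which are edges labelled with Presburger
relations on the counters. Let $S$ and $T$ be Presburger sets of
configurations, and suppose that each path from a control state of $S$ has at
most $D$ jumps. Then reachability of $T$ from $S$ reduces in elementary time to
reachability in a nested VASS. If $T$ is unreachable, some inductive Presburger
set contains $S$ and avoids $T$.
\end{lemma}
\begin{proof}
Add an initial state with jumps from the zero vector to $S$, and a final state
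with jumps from $T$ to the zero vector. Take as new states the pairs
$(\kappa,\lambda)$ such that some path from the initial state to $\kappa$ has
exactly $\lambda$ jumps. Identify all pairs for the final state. Use blocks
$0,\dots,D+2$ of counters, in this order. In state $(\kappa,\lambda)$, block
$\lambda$ holds the original counters and all other blocks are zero. An
ordinary edge acts on block $\lambda$. A zero test also tests the earlier
blocks, and so remains nested.

Write the relation of a jump as a union of linear sets
$(u,u')+\sum_i\nat(p_i,p_i')$, and implement each as follows. Subtract $u$ from
block $\lambda$ and add $u'$ to block $\lambda+1$. Then repeatedly subtract
some $p_i$ and add $p_i'$ in the same way. Leave by testing blocks
$0,\dots,\lambda$ for zero. This implements the relation exactly, which proves
the reduction.

If $T$ is unreachable, Theorem~\ref{thm:vass} gives an inductive Presburger set
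$\Theta$ that contains the initial zero configuration but not the final one.
Take all $(\kappa,u)$ whose representation at some state $(\kappa,\lambda)$
belongs to $\Theta$. This set is Presburger. It is inductive because every edge
from $\kappa$ is implemented at $(\kappa,\lambda)$. By the added jumps, it
contains $S$ and avoids $T$. \qed
\end{proof}

Assume now that the architecture is $k$-tame, and that the clause has at most
$k$ output probes and $l$ input probes. We consider configurations between the
individual moves of Definition~\ref{def:back}. The \emph{control} of such a
configuration records the point reached in the command, the value of $pc$,
which probes are placed, the variable that carries each pebble, and the order,
with ties, of the pebbles within each list.

The effect of a move on the control depends on finitely many choices. These are
the command, the previous value of $pc$, the probes placed, and whether the
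cell removed in undoing a push or append carries pebbles. Let $G$ be the graph
of controls reachable by such choices from the controls of $\Start$, with all
numerical conditions ignored. Call an edge \emph{exceptional} if it places a
probe, creates or removes a pebble, or moves a pebble back along an append edge
or along a push edge into a list outside $C$.

\begin{lemma}\label{lem:control}
Let the flow graph have $N$ edges, let $r\ge2$ bound the number of arguments of
a computation, and put $K=kr^{N+1}$. A path of $G$ from a control of $\Start$
creates at most $K$ pebbles and has at most $k+l+2K+KN$ exceptional edges. In
each control of $G$, at most one list of $C\cup Z$ carries pebbles.
\end{lemma}
\begin{proof}
The pebbles created along the path form a forest with at most $k$ roots. The
variables visited by a pebble and its ancestors form a reversed walk in the
flow graph, starting in $O$. All of them are therefore live. An edge that
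occurs twice in this walk lies on a cycle. By tameness, no append or
computation edge occurs twice. By the definition of $C$, neither does a push
edge into a list outside $C$.

The forest thus has depth at most $N$ and branching at most $r$, so it has at
most $K$ nodes. Each exceptional edge can be charged to a probe, to the
creation or removal of a pebble, or to a pair of a pebble and a flow edge. This
gives the second bound.

Suppose that distinct lists of $C\cup Z$ carry pebbles at the same time. If the
two pebbles have different roots, then $k\ge2$. Otherwise they descend from
different children created at one computation. Its target is live, and the two
lists have paths to two distinct arguments. In either case the lists are
coupled, contrary to tameness. \qed
\end{proof}

\begin{theorem}[Existence of Certificates]\label{thm:exist}
For a $k$-tame architecture and a clause with at most $k$ output probes,
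reachability of $\Bad$ from $\Start$ is decidable in $\mathbf{F}_\omega$. If
$\Bad$ is unreachable, then a certificate exists.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:control}, $G$ is finite and of elementary size. Code a
configuration by its control and by counters for the pebble values, the entries
of the view, and \emph{gaps} $g_{q,0},\dots,g_{q,K}$ for each list $q$. If $q$
has $m$ pebbled cells, these divide the other cells into $m+1$ segments,
possibly empty. Their lengths are $g_{q,0},\dots,g_{q,m}$, numbered \emph{from
the back of the list}. Thus $g_{q,m}$ is the front gap. All unused counters are
zero. The coding is injective and Presburger.

Make each exceptional edge a jump, labelled with its exact relation on codes.
The remaining moves act on the counters as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Operation undone & Effect\\
\hline
assignment to $pc$, copy or computation & none\\
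drop, or pop into an unpebbled register & increment $g_{q,m}$\\
pop into a pebbled register & none ($m$ increases)\\
append, last cell unpebbled & decrement $g_{q,0}$\\
push, first cell unpebbled & decrement $g_{q,m}$\\
push onto $q\in C$, first cell pebbled & test $g_{q,m}=0$ ($m$ decreases)\\
communication on $c$ & increment the count of $c$\\
\hline
\end{tabular}
\end{center}
Conditions on $pc$ are checked in the control. The atom $\#q\ge n$ is checked
by subtracting $\max(n-m,0)$ units from the gaps of $q$, distributed in any
way, and then restoring them. The atom $\#q=0$ requires $m=0$ and the test
$g_{q,0}=0$.

It remains to nest the zero tests. Let $T_m$ be the condition
\[
g_{q',i}=0\quad\text{for all $q'\in C\cup Z$ and all $i\ge m$}.
\]
Put the gaps of the lists in $C\cup Z$ first among the counters, in decreasing
order of $i$. Then every $T_m$ is a nested test. We claim that each test
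$g_{q,m}=0$ above is equivalent to $T_m$, on every code with the control in
question. The gaps of $q$ with index above $m$ are unused, and hence zero. If
$m\ge1$, then no other list of $C\cup Z$ carries pebbles, by
Lemma~\ref{lem:control}. Its gaps of positive index are therefore zero too. If
$m=0$, then $q\in Z$, and tameness gives $C\cup Z=\{q\}$. This proves the claim.

The resulting machine therefore performs exactly the backward moves on all
codes whose control is in $G$. Lemmas~\ref{lem:control} and~\ref{lem:jump}
apply to it, with the codes of $\Start$ and $\Bad$ as $S$ and $T$. Since the
construction is elementary, Theorem~\ref{thm:vass} gives the complexity bound.
If $\Bad$ is unreachable, take the inductive set from Lemma~\ref{lem:jump}. The
configurations between commands whose codes belong to it form a certificate.
\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that neither the complexity bound nor the tameness condition
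can be improved.

\begin{theorem}\label{thm:hard}
Deciding the order property is $\mathbf{F}_\omega$-hard for list programs with
acyclic flow graphs and $Z=\emptyset$.
\end{theorem}
\begin{proof}
Take a VASS with $d$ counters. We may assume that it has unit updates, starts
with zero counters, and must reach its final state with zero counters. The
program reads one value from $inp$ into $y$. It then simulates the VASS,
communicating on a separate channel, and represents counter $i$ by a list $q_i$
of copies of $y$. In the final state it may set $x_0:=1$ and then, for
$i=1,\dots,d$, append $x_{i-1}$ to $q_i$ and pop $q_i$ into $x_i$. It outputs
$x_d$ on $out$ and halts.

The flow graph is acyclic. If all the lists were empty, the output is $1$,
which violates the order property when the input is $0$. Otherwise the output
is $y$, and the property holds. \qed
\end{proof}

For undecidability we must overcome the fact that a program cannot branch on
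its data. It will guess where a marked item is, and the specification will
check the guesses at the end.

\begin{theorem}\label{thm:undec}
Fix an architecture that is not $k$-tame. The valid refinements
$\Spec\sqsubseteq\Prog$, for specifications of arity $k$ and list programs over
this architecture, are not recursively enumerable.
\end{theorem}
\begin{proof}
We reduce a $\Sigma^0_1$-complete problem to the failure of refinement. Each
command either outputs a \emph{result} or emits a \emph{signal} $c!0$, so that
the specification can count its executions. The program guesses by enabling
several commands at one location. Any removal from a possibly empty list is
guarded by $\#q\ge1$. The specification has one clause, which forbids
terminated observations with certain results and signal counts.

To \emph{carry} a value along a simple path of the flow graph, execute the
instruction of each edge in turn, using a projection for a computation edge. If
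each list entered is empty or is entered by a push, then the value arrives
unchanged and the intermediate lists are restored. A value carried to $O$ can
be output as a result. If the path ends in a list, we output its head and drop
it. Lists that are not mentioned below are empty between such transfers.

\medskip\noindent\emph{Case 1: a live cycle has a computation edge from $y$ to
$x$.} Take a deterministic two-counter machine with $n$ states. Code state
$\ell<n$ with counter values $i,j$ by $n2^i3^j+\ell$. One step involves only
divisibility tests, multiplication and division by constants. So there is a
total Presburger function $f$ that maps each code to its successor, maps
halting codes to $0$, and fixes $0$. The program sets $x$ to the initial code.
Any number of times, it carries $x$ round the cycle to $y$ and applies $f$.
Finally it carries $x$ to an output. The result can be $0$ exactly when the
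machine halts. Forbidding this needs one output probe, and $k\ge1$ because the
cycle is live.

\medskip\noindent\emph{Case 2: a live cycle has an append edge into $q$.} A
\emph{rotation} pops $q$, carries the item round the cycle, and appends it. An
\emph{erasure} drops the head and appends $0$. The program starts with
$q=\sq1$, runs a fixed number of phases, and outputs the head of $q$. A phase
does the following:
\begin{enumerate}
\item it appends some number $n-1$ of zeros, where $n\ge1$;
\item it performs some number $m$ of steps, of which $p$ are rotations and the
rest are erasures;
\item it rotates once more, and drops some number of items.
\end{enumerate}
Each phase has its own signal channels. The clause can therefore refer to $n$,
$m$ and $p$, and can restrict attention to runs in which every phase ends with
exactly $n-1$ drops. Such a phase leaves just the item that was at the head
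after the $m$ steps, and takes $\sq0$ to $\sq0$.

Suppose that the phase starts with $\sq1$. As long as the $1$ survives, it is
at the head just before steps $1,n+1,2n+1,\dots$. So the phase ends with $\sq1$
exactly when $n$ divides $m$ and all those steps up to $m$ are rotations. Given
$(n,m,p)$, this can be arranged if and only if
\begin{equation}\label{eq:phase}
n\mid m\quad\text{and}\quad m/n\le p\le m .
\end{equation}
Now take two phases with parameters $(n,m,n+1)$ and $(n+1,m,m)$. By
\eqref{eq:phase}, the $1$ can survive both exactly when $n$ and $n+1$ divide
$m$ and $n+1\le m\le n(n+1)$. This is equivalent to $m=n(n+1)$.

Put $F(n)=n(n+1)$. Then $w=uv$ if and only if $F(u+v)=F(u)+F(v)+2w$. By naming
subterms, solvability of a polynomial equation in positive integers reduces to
solvability of equations $m_i=F(n_i)$, with $n_i\ge1$, together with a
Presburger condition on the $n_i$ and $m_i$. Use two phases for each $i$. The
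clause forbids the result $1$ when the signal counts have the stated form and
satisfy that condition. It has one output probe, and fails exactly when the
polynomial equation is solvable.

\medskip\noindent\emph{Case 3: neither case applies.} Then some lists $q_1$ and
$q_2$ are coupled. We simulate a two-counter machine with increments, blocking
decrements and zero tests, and ask whether it can halt with both counters zero.
If $q_i\in Z$, its length represents counter $i$, and we test it for emptiness
at the end.

Otherwise $q_i\in C$, and it lies on a cycle of copies, pushes and pops. Start
with $q_i=\sq i$, and call this item the \emph{marker}. An increment pushes $0$
and signals $up_i$. A decrement drops the head and signals $down_i$. For a
guessed zero test, pop the head, push $0$, carry the popped item round the
cycle, and push it back. This changes $\sq v\cat u$ into $\sq{v,0}\cat u$ and
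restores every other list.

Let $e_i$ count the guessed tests made when the marker was not at the head. A
dropped marker never returns. While it survives, the number of items in front
of it is
\[
\pi(up_i)-\pi(down_i)+e_i .
\]
Suppose that at the end the marker is at the head and
$\pi(up_i)=\pi(down_i)$. Then $e_i=0$, so the number of items in front of the
marker equalled the simulated counter throughout. Hence every decrement and
zero test was legal. Conversely, a legal run ending in zero has these two
properties. The clause can check the counts, so it remains to expose the heads
using at most $k$ results.

With no markers, the clause simply forbids termination. With one marker we have
$k\ge1$ and all other lists are empty, so we carry its head to an output.
Suppose that there are two. We shall name the lists $q,q'$ and choose simple
paths $\rho$ from $q$ and $\rho'$ from $q'$ such that $\rho$ avoids $q'$. First
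carry the head of $q$ along $\rho$, which delivers it unchanged. Then carry the
head of $q'$ along $\rho'$. If this path appends to $q$, drop a guessed number
of items from $q$ before continuing. The marker of $q'$ does not otherwise
occur in $q$. It can therefore be delivered exactly when it was the head of
$q'$.

If $k\ge2$, take shortest paths to $O$, and let $q$ be a list with the smaller
distance. Then $\rho$ avoids $q'$. Output both values on separate channels, and
let the clause inspect them.

If $k=1$, coupling gives a computation with live target $x$, and paths from the
two lists to two distinct arguments. We choose $\rho$ and $\rho'$ to end in
these arguments, with the further property that $\rho'$ avoids the end of
$\rho$. Take a pair of paths of least total length that matches the two lists
with the two arguments. If the paths are disjoint, either order works.
Otherwise cut both at a common vertex $u$. Any incoming part followed by any
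outgoing part belongs to another least pair. So all these combinations are
simple, and each part is a shortest path. Let $\rho$ be the shorter incoming
part followed by the longer outgoing part, breaking ties arbitrarily, and let
$\rho'$ consist of the other two parts. The source of $\rho'$ is not on the
incoming part of $\rho$, by the comparison of lengths. It does not occur after
$u$, by simplicity. Symmetrically, $\rho'$ avoids the end of $\rho$.

The two delivered values are now held simultaneously in the arguments. Compute
$x:=1$ if they are the respective markers, and $x:=0$ otherwise. There is no
path from $x$ to $q$ or $q'$, since it would put a computation edge on a live
cycle. We can thus carry $x$ to an output through empty lists, and one probe
suffices.

In each subcase the clause forbids the results that indicate that all markers
were at the head, together with $\pi(up_i)=\pi(down_i)$ for each marked list.
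It fails exactly when the machine can halt with both counters zero. \qed
\end{proof}

\section{Verification Strategy for List Programs}\label{sec:verify}

We can now strengthen the invariant rule of Theorem~\ref{thm:source} to an
effective equivalence, and state exactly where this is possible.

\begin{theorem}[Main Theorem]\label{thm:main}
Consider list programs $\Prog$ over an architecture $A$, and specifications
$\Spec$ of arity $k$.
\begin{enumerate}
\item If $A$ is $k$-tame, then $\Spec\sqsubseteq\Prog$ holds if and only if
every clause has a certificate. The conjunction of the relations $I_\theta$
then proves the refinement by the invariant rule. An algorithm, uniform in $A$
and $k$, returns either these certificates or a violating trace.
\item When $k$ and the $k$-tame architecture are part of the input, refinement
is $\mathbf{F}_\omega$-complete. Hardness holds for the order property, acyclic
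flow graphs and no emptiness tests.
\item If $A$ is not $k$-tame, then no sound proof system with recursively
enumerable theorems proves all valid refinements.
\end{enumerate}
In particular, refinement for $A$ and $k$ is decidable if and only if $A$ is
$k$-tame.
\end{theorem}
\begin{proof}
Let $A$ be $k$-tame. If the refinement holds, then $\Bad$ is unreachable for
every clause, by Theorem~\ref{thm:cert}(2). Theorem~\ref{thm:exist} then
supplies certificates. Conversely, suppose that certificates are given. The
premises of Theorem~\ref{thm:source} are preserved by conjunction, so
Theorem~\ref{thm:cert}(1) and substitution of $s_0$ prove the refinement.

Refinement is thus equivalent to unreachability of $\Bad$ for every clause, and
Theorem~\ref{thm:exist} decides this in $\mathbf{F}_\omega$. If it holds,
enumerate formulae and pebble bounds, and check them by
Theorem~\ref{thm:cert}(3). If it fails, enumerate backward runs until one
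reaches $\Bad$, and extract a trace as in Theorem~\ref{thm:cert}(2). Both
searches terminate. The lower bounds are Theorems~\ref{thm:hard}
and~\ref{thm:undec}. \qed
\end{proof}

The complexity bound concerns the decision problem; we claim no bound for the
enumeration of certificates. They can be small, as the buffer shows.

\begin{example}
Let $n$ be the length of $bf$ in Example~\ref{ex:buffer}. For the first clause
of the order property, the pebble-free configurations with
$\pi(out)\le n+\pi(inp)$ form a certificate. For the second, let $j_1,v_1$ be
the rank and value of the output probe, and $j_2,v_2$ those of the input probe.
Require placed probes to have positive ranks, and one of the following to hold:
\begin{enumerate}
\item the output probe is unplaced and there is no pebble;
\item it is placed, and the only pebble has value $v_1$ and is on $(bf,j_1-1)$;
\item it is placed, there is no pebble, $j_1>n$, and if the input probe is
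placed with $j_1=n+j_2$, then $v_1=v_2$.
\end{enumerate}
Placing the output probe leads from (1) to (2). Undoing any further output
increases $n$, $j_1$ and the position of the pebble together. Undoing an input
decreases $n$, and either increases $j_2$, places the input probe with rank
$1$, or leaves it unplaced. This preserves (3). It turns (2) into (3) when the
pebble is on the last cell, for then $j_1=n+1$ afterwards, and an input probe
of rank $1$ has the value of the removed pebble. Finally, a total view with
$n=0$ satisfies (3), and hence the clause.

The conjunction of the two resulting invariants is
$outps(tt)\le bf\cat inps(tt)$. This is the invariant supplied by hand
in~\cite{source}. \qed
\end{example}

\section{Conclusion}\label{sec:concl}

For list programs and the specifications of \S\ref{sec:programs}, tameness
determines whether reactive invariants can always be computed. On the tame
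side, the verification strategy of~\cite{source} becomes a decision procedure
whose positive answers come with checkable invariants.

The contracts, the loop calculation and the invariant rule are due to Foster
et al.~\cite{contracts,source,journal}, who also automate inductive proofs for
state machines~\cite{machines}. Their calculus applies to more general programs
than ours, but does not provide a decision procedure. To our knowledge, neither
the effective completeness result nor the classification was known.

Several ingredients come from elsewhere. Following a few distinguished items
goes back to Wolper's data independence~\cite{wolper}, although our programs may
also compute with their data. Tracing an output to its source resembles origin
semantics~\cite{origin}. Bouajjani et al.~\cite{lists} represent list segments
by counters, and obtain decidability when the resulting automaton is flat. Here
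tameness makes the zero tests nested, with no restriction on the control graph.
The existence of Presburger invariants for the resulting machines is the
theorem of Leroux, Bonnet and Guttenberg~\cite{ler09,bonnet,gutt}. Defining
multiplication through the least common multiple of $n$ and $n+1$ is
classical~\cite{robinson}, and validating many guessed zero tests by one final
check is familiar from VASS lower bounds~\cite{co}.

Alur and \v{C}ern\'y~\cite{ac} decide properties of single-pass list programs.
Their transducers can compare data, but do not remove items from their string
variables. Branching on the contents of a perfect queue makes verification
undecidable~\cite{bz}, which explains our restriction on guards. Other ways to
regain decidability include message loss~\cite{aj} and flat control~\cite{fp}.

We have not treated non-trivial preconditions, postconditions on stored values,
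or concatenation of two lists. It would also be useful to find subclasses with
small certificates, and to check these certificates in Isabelle/UTP.

\end{document}
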